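# Saddle Points of Any Index Can Trap a Line Search Filter Method: Examples and Sharp Volume Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The line search filter method of Wächter and Biegler is studied near stationary points that are not minimizers. For every $j\ge1$, a cubic problem with one equality constraint is constructed in which a nondegenerate saddle point attracts an open set of starting points. Its reduced Hessian has $j$ negative eigenvalues and a single positive one. The method is run with identity Hessian approximations, step halving and second order corrections, with switching exponents $2s_\theta<s_\varphi<\frac52s_\theta$ and Armijo constant below $\frac14$. Without corrections, the same is shown for odd $j$ and all admissible constants. The examples persist under small perturbations that preserve a reflection symmetry. On the unperturbed examples, an exact penalty line search escapes from the same starting points.

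In a ball of small radius $r$ around the saddle point, the runs that stay in the ball and converge to its center without a restoration phase start from a fraction of order $r^j$ of the ball. For smooth problems with regular constraints and Lipschitz Hessian approximations, this order is shown to be the largest possible, and the fraction is shown to be zero at a nondegenerate maximizer.

**Keywords:** nonlinear programming – filter method – line search – strict saddle point – second order correction – sliding mode

## 1 Introduction

The filter of Fletcher and Leyffer [3] lets an algorithm take a step that raises the objective function, provided that the step lowers the constraint violation. Building on the trust region analysis in [2], Wächter and Biegler [13] developed a line search version, published in [14, 15] and implemented in IPOPT [16]. Under their assumptions, some limit point of the iterates is a first order stationary point. Because their acceptance test involves the objective function, they also expect saddle points and maximizers to be less of a danger than in the method of [11], which monitors the optimality conditions.

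It is natural to ask whether this expectation can be made a theorem: does the method avoid nondegenerate saddle points from almost every starting point? In this paper we show that it does not, and we determine the worst-case order of magnitude of the local failure.

Almost sure avoidance is known for many first order methods with small fixed step sizes [4]. Muşat and Boumal extended it to gradient descent with a modified Armijo rule whose step size eventually becomes constant [6], and to certain prescribed step size sequences [7]. The closest negative result that we know of is due to Nouiehed, Lee, and Razaviyayn [8]. There, projected gradient descent converges from an open set to a saddle point at which an inequality constraint is active with zero multiplier, and the direction of negative curvature points away from the active constraint. Other examples rely on nonsmoothness [5], or on an exceptional step size that maps a distant open set onto the saddle point [6, Remark 6]. In our examples the functions are polynomials, the feasible set is a smooth manifold, the negative curvature is tangent to it, and the whole run takes place arbitrarily close to the saddle point.

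The paper is organized as follows. Section 2 states the method and defines the set $\mathcal T_r$ of starting points that are trapped within distance $r$ of a stationary point in $\mathbb R^n$.

In Section 3 we assume smooth data, regular constraints and Lipschitz Hessian approximations. We show that $\mathcal T_r$ has volume $O(r^{n+j})$ if the reduced Hessian has $j\ge1$ negative eigenvalues, and volume zero if it is negative definite.

Section 4 contains the main result, that the order $r^{n+j}$ is attained with identity Hessian approximations. With second order corrections this holds for every $j$, provided $s_\varphi<\frac52s_\theta$ and $\eta_\varphi<\frac14$. Without them it holds for every odd $j$. The filter compares constraint violations by their ratio, so it reacts to terms that are negligible in a merit function. We arrange that its decisions form a feedback law that stabilizes all $j$ unstable directions at once. The design of this law is taken from sliding mode control [1, 12], and its analysis uses a change of variables from averaging theory [9]. The new step is to make the filter carry it out.

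In Section 5 we show that an exact penalty line search escapes from the same starting points, and we transfer the examples to the barrier setting of [13].

*Notation.* Norms are Euclidean, $v^{(i)}$ is the $i$-th component of $v$, and $e$ is a vector of ones. We write $\operatorname{vol}$ for Lebesgue outer measure and $\mathcal B_r$ for the closed ball of radius $r$ around the stationary point under discussion.

## 2 A Line Search Filter Method and Its Trapped Set

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

where $c:\mathbb R^n\to\mathbb R^m$ and $m<n$. Put $\theta(x):=\|c(x)\|$ and $A_k:=\nabla c(x_k)$. Given a Hessian approximation $H_k$, the search direction solves

$$\begin{bmatrix}H_k&A_k\\A_k^T&0\end{bmatrix}\begin{pmatrix}d_k\\ \lambda_k^+\end{pmatrix}=-\begin{pmatrix}\nabla f(x_k)\\ c(x_k)\end{pmatrix}. \tag{2}$$

The constants admitted in [13] are $\gamma_\theta,\gamma_\varphi\in(0,1)$, $\delta>0$, $\eta_\varphi\in(0,\frac12)$, $s_\theta>1$, $s_\varphi>2s_\theta$, and $\theta_{\max},\theta_{\rm soc}\in(0,\infty]$. They are fixed throughout.

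With $m_k(\alpha):=\alpha\nabla f(x_k)^Td_k$, the *switching condition* for a step size $\alpha$ is

$$m_k(\alpha)<0\quad\text{and}\quad[-m_k(\alpha)]^{s_\varphi}\alpha^{1-s_\varphi}>\delta\,\theta(x_k)^{s_\theta}. \tag{3}$$

A trial point $x$ is *acceptable for $\alpha$* if $(\theta(x),f(x))$ lies outside the current filter $\mathcal F_k\subseteq\mathbb R^2$ and one further test is passed. When (3) holds, this test is

$$f(x)\le f(x_k)+\eta_\varphi m_k(\alpha). \tag{4}$$

When (3) fails, it is

$$\theta(x)\le(1-\gamma_\theta)\theta(x_k)\quad\text{or}\quad f(x)\le f(x_k)-\gamma_\varphi\theta(x_k). \tag{5}$$

The *entry* of $x_k$ is the set

$$\{(\theta,\varphi):\ \theta\ge(1-\gamma_\theta)\theta(x_k),\ \ \varphi\ge f(x_k)-\gamma_\varphi\theta(x_k)\}. \tag{6}$$

We say that it *blocks* $x$ if it contains $(\theta(x),f(x))$.

**Algorithm F**

Start with $\mathcal F_0:=\{(\theta,\varphi):\theta\ge\theta_{\max}\}$. For $k=0,1,\dots$:

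1. *Direction.* Stop if $x_k$ is a Karush–Kuhn–Tucker (KKT) point. Otherwise solve (2).
2. *Line search.* Try $\alpha=1,\frac12,\frac14,\dots$, and let $x_{k+1}$ be the first point $x_k+\alpha d_k$ that is acceptable for $\alpha$.
3. *Filter.* If (3) fails for this $\alpha$, add the entry of $x_k$ to the filter.

A restoration phase is called if (2) is nearly singular, or if $\alpha$ falls below the threshold $\alpha_k^{\min}$ of [13, Eq. (21)]. The first case does not arise near the points studied here. About the threshold we only need that $\alpha_k^{\min}<1$, and that $\alpha_k^{\min}\le\gamma_\varphi\theta(x_k)/|m_k(1)|$ if $m_k(1)<0$.

**Algorithm FC** adds the least-squares second order correction. If $x_k+d_k$ is rejected and $\theta(x_k)\le\theta_{\rm soc}$, then before $\alpha$ is halved, the *corrected point*

$$x_k+d_k+d_k^{\rm soc},\qquad d_k^{\rm soc}:=-A_k(A_k^TA_k)^{-1}c(x_k+d_k), \tag{7}$$

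is tried. It becomes $x_{k+1}$ if it is acceptable for $\alpha=1$.

These two methods are Algorithm I of [13], without and with Algorithm SOC, for a problem with no bounds and with backtracking factor $\frac12$.

For a KKT point $x_*$, the *trapped set* $\mathcal T_r$ consists of the starting points from which the algorithm never calls the restoration phase, keeps all iterates in $\mathcal B_r$, and converges to $x_*$. A run that stops is regarded as constant from then on.

## 3 Upper Bounds

### 3.1 Assumptions and Preliminary Results

**Assumptions S.** *Let $x_*=0$ be a KKT point of (1) with multiplier $\lambda_*$.*

(S1) *The functions $f$ and $c$ are $C^3$ near $x_*$, and $A_*:=\nabla c(x_*)$ has rank $m$.*

(S2) *We have $H_k=H(x_k)$, where $H$ is symmetric and Lipschitz near $x_*$, and $H(x_*)$ is positive definite on the null space of $A_*^T$.*

Let the columns of $Z$ be a basis of this null space, and let $W_*$ be the Hessian of $f+\lambda_*^Tc$ at $x_*$. The *index* $j$ of $x_*$ is the number of negative eigenvalues of the reduced Hessian $Z^TW_*Z$. We assume $j\ge1$.

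**Lemma 1** *Suppose Assumptions S hold. The direction at $x$ has the form*

$$d(x)=Jx+g(x), \tag{8}$$

*where $g(0)=0$ and $g$ has Lipschitz constant $O(r)$ on $\mathcal B_r$. Moreover $A_*^TJ=-A_*^T$, and $VJ=\Gamma V$ for some $V\in\mathbb R^{j\times n}$ of rank $j$ and some positive definite diagonal matrix $\Gamma$.*

**Proof.** The matrix in (2) has a Lipschitz inverse near $0$. The vector $(d,\lambda^+-\lambda_*)$ is obtained by applying this inverse to $-(\nabla f+\nabla c\,\lambda_*,\,c)$, which is $C^2$ and vanishes at $0$. This gives (8), with

$$A_*^TJ=-A_*^T,\qquad Z^TH(0)J=-Z^TW_*.$$

Hence $J$ leaves the range of $Z$ invariant and acts as $-I$ on the quotient space. On the range of $Z$ it is represented by $-(Z^TH(0)Z)^{-1}Z^TW_*Z$. This matrix is diagonalizable with real eigenvalues, of which $j$ are positive by Sylvester's law of inertia. The positive eigenvalues of $J$ are therefore semisimple, and we take corresponding left eigenvectors as the rows of $V$. □

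A correction has size $O(\|x_k\|^2)$ and occurs only for $\alpha=1$. Thus every step near $x_*$, of any size $\alpha\in(0,1]$, satisfies

$$\begin{aligned}Vx_{k+1}&=(I+\alpha\Gamma)Vx_k+O(\alpha\|x_k\|^2),\\ A_*^Tx_{k+1}&=(1-\alpha)A_*^Tx_k+O(\alpha\|x_k\|^2).\end{aligned} \tag{9}$$

**Lemma 2** *Suppose Assumptions S hold. There is $C>0$ such that, for all small $r$, every sequence of such steps that stays in $\mathcal B_r$ and converges to $x_*$ has $\|Vx_0\|\le Cr^2$.*

**Proof.** By (9) there are $c_1,c_2>0$ with

$$\|Vx_{k+1}\|\ge\|Vx_k\|+\alpha_k\big(c_1\|Vx_k\|-c_2r^2\big).$$

If $\|Vx_0\|>c_2r^2/c_1$, then $\|Vx_k\|$ is increasing and cannot tend to zero. □

### 3.2 Saddle Points and Maximizers

**Theorem 1** *Suppose Assumptions S hold. For Algorithms F and FC, $\operatorname{vol}\mathcal T_r=O(r^{n+j})$ as $r\to0$.*

**Proof.** By Lemma 2, $\mathcal T_r\subseteq\{x\in\mathcal B_r:\|Vx\|\le Cr^2\}$, and $V$ has rank $j$. □

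For a single smooth iteration map, the stable manifold theorem would give volume zero. The next proof shows that near a maximizer the trapped runs do follow a single map. It then applies the usual cone argument (see e.g. [10]).

**Theorem 2** *Suppose Assumptions S hold and $j=n-m$. For Algorithms F and FC, $\operatorname{vol}\mathcal T_r=0$ for all small $r$.*

**Proof.** The map $x\mapsto(Vx,A_*^Tx)$ is now invertible. By (9), for small $r$ the inequality $\|Vx_k\|>\|A_*^Tx_k\|$ is inherited by $x_{k+1}$ and implies $\|Vx_{k+1}\|>\|Vx_k\|$. A trapped run therefore satisfies $\|Vx_k\|\le\|A_*^Tx_k\|$ for all $k$. Consequently $\|x_k\|=O(\theta(x_k))$.

It follows that $m_k(1)=O(\theta(x_k))$, so that (3) fails because $s_\varphi>s_\theta$. It also follows that $\theta(x_k+d_k)=O(\theta(x_k)^2)$, which is less than $(1-\gamma_\theta)\theta(x_k)$ unless $x_k=0$. By induction, $\theta(x_k)$ decreases, no entry blocks the full step, and $x_{k+1}=x_k+d(x_k)$ for all $k$.

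By (8), the difference $h_k$ of two trapped runs satisfies $h_{k+1}=(I+J)h_k+O(r\|h_k\|)$, and it tends to zero. The argument of the first paragraph gives $\|Vh_0\|\le\|A_*^Th_0\|$. Thus $\mathcal T_r$ is a Lipschitz graph over a subset of $\mathbb R^m$, and $m<n$. □

## 4 Attracting Saddle Points

From now on $H_k=I$, $m=1$, and $n=j+2$. We write $x=(u,y,z)$ with $u\in\mathbb R^j$ and $y,z\in\mathbb R$. Two cases are treated together.

- **Case A:** Algorithm F is used, and $j$ is odd.
- **Case B:** Algorithm FC is used, $j\ge1$ is arbitrary, $s_\varphi<\frac52s_\theta$, and $\eta_\varphi<\frac14$.

The values $s_\theta=1.1$, $s_\varphi=2.3$, $\eta_\varphi=10^{-4}$ given in [16] satisfy the restrictions of Case B.

Let us first describe the idea. The curvature of the objective will be slightly negative in $u$ and slightly below $3$ in $y$. Steps of size $1$, $\frac12$, $\frac14$ then multiply $y$ by about $-2$, $-\frac12$, $\frac14$. The *short cycle* of step sizes $(1,\frac12)$ and the *long cycle* $(1,1,\frac14)$ both return $y$ to slightly less than its former size, but they move $\sigma:=u/y^2$ in opposite directions. The constraint violation will be of order $|y|^3$, with a coefficient that depends on a linear function of $\sigma$. The filter then chooses between the cycles so that $\sigma$ stays near a fixed vector $\sigma_*$, which forces $u\to0$ along with $y$.

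### 4.1 The Problem

Let $B:=\operatorname{diag}(1,\dots,j)$. For $\nu\ge0$, the effect of the two cycles will be described by

$$F_{\rm sh}(\sigma):=B(\tfrac32\sigma-3e)+3\nu\sigma,\qquad F_{\rm lg}(\sigma):=\tfrac94B(\sigma-4e). \tag{10}$$

For $\omega>0$ we have $F_{\rm sh}(\sigma)+\omega F_{\rm lg}(\sigma)=D(\sigma-\sigma_*)$, where $D:=\operatorname{diag}(\kappa_1,\dots,\kappa_j)$ and

$$\kappa_i:=(\tfrac32+\tfrac94\omega)i+3\nu,\qquad \sigma_*^{(i)}:=\frac{(3+9\omega)i}{\kappa_i}\in(0,4).$$

The vector $b:=-F_{\rm lg}(\sigma_*)$ has positive components, and $F_{\rm sh}(\sigma_*)=\omega b$. Let $\pi(\tau):=\prod_{l=1}^{j-1}(\tau+l)$, and define $\ell\in\mathbb R^j$ by

$$\ell^{(i)}:=\frac{\pi(\kappa_i)}{b^{(i)}\prod_{l\ne i}(\kappa_i-\kappa_l)},\qquad\text{so that}\qquad\sum_{i=1}^j\frac{\ell^{(i)}b^{(i)}}{\tau-\kappa_i}=\frac{\pi(\tau)}{\prod_i(\tau-\kappa_i)}. \tag{11}$$

No component of $\ell$ vanishes, and letting $\tau\to\infty$ shows that $\ell^Tb=1$. Put

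$$L:=\ell^Te,\qquad S:=\ell^T\sigma_*,\qquad T:=\frac{9-\gamma_\theta}{3-\gamma_\theta}\in(3,4).$$

The number $T$ solves $2(4-T)=(1-\gamma_\theta)(T-1)$.

**Lemma 3** *(a) If $j$ is odd, there are $\nu,\omega>0$ with $L>0$ and $S=TL$.*

*(b) For every $j$, there are $\nu,\omega>0$ with*

$$Y:=L-S>0,\qquad 5S<8L,\qquad 3S<7Y,\qquad 2|4L-S|>Y. \tag{12}$$

**Proof.** The numbers $L$ and $S$ are continuous in $\nu\ge0$ and $\omega>0$. For $\nu=0$, the ratio $b^{(i)}/\kappa_i$ is positive and independent of $i$. Then (11) at $\tau=0$ shows that $L$ has the sign $(-1)^{j+1}$. Furthermore,

$$S/L=(3+9\omega)\big/(\tfrac32+\tfrac94\omega),$$

which increases from $2$ to $4$ as $\omega$ runs through $(0,\infty)$.

For (a), choose $\omega_1<\omega_2$ at which this ratio is below and above $T$, respectively. For small $\nu>0$ these inequalities persist, and $L>0$ on $[\omega_1,\omega_2]$. The intermediate value theorem gives $\omega$.

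For (b) with $j$ even, take $\omega=\frac29$. At $\nu=0$ we have $L<0$ and $S=\frac52L$. Thus (12) holds there, and hence for small $\nu>0$.

For (b) with $j$ odd, fix $\omega$ and let $\nu\to\infty$. Then $\sigma_*\to0$, and $\ell/\pi(3\nu)$ tends to a positive multiple of the vector with components $1/\big(i\prod_{l\ne i}(i-l)\big)$. By partial fractions, these components sum to $(-1)^{j+1}/j!>0$. So $L>0$ for large $\nu$ and $S/L\to0$, which gives (12). □

In Case A we take $\nu,\omega$ from (a) and set $q:=3L/(1-\gamma_\theta)$. In Case B we take them from (b) and set $P:=Y/(1-\gamma_\theta)$ and $q:=\frac12S-2L-P$.

For small $\varepsilon>0$, let $a:=3-\nu\varepsilon$ and $p:=B^{-1}\ell/(3\varepsilon)$. Our problem is given by

$$\begin{aligned}f_\varepsilon(u,y,z)&:=\tfrac a2y^2-\tfrac\varepsilon2u^TBu+\varepsilon y^2e^TBu,\\ c_\varepsilon(u,y,z)&:=z+y\,p^Tu+\tfrac q{27}y^3.\end{aligned} \tag{13}$$

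The origin is a KKT point with reduced Hessian $\operatorname{diag}(-\varepsilon B,a)$.

We call a $C^\infty$ problem $(f,c)$ *symmetric* if the reflection $(u,y,z)\mapsto(u,-y,-z)$ preserves $f$ and changes the sign of $c$. We will treat all symmetric problems that are close to (13) in the $C^3$ norm on the unit ball.

For such a problem, $f(\cdot,0,0)$ has a nondegenerate local maximizer $u_*$ near $0$. By symmetry, $\nabla f$, $c$ and $\nabla_uc$ vanish at $x_*:=(u_*,0,0)$. This is therefore a KKT point with multiplier zero, and its reduced Hessian is nonsingular of index $j$. After a small translation, a small rotation of the $(y,z)$-plane, and a shift of $f$, we have $x_*=0$, $f(0)=0$ and $\partial_yc(0)=0$. These operations preserve the symmetry and commute with the algorithms, so we assume that they have been performed.

### 4.2 Steps and Cycles

For $y\ne0$ we use the scaled quantities

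$$\sigma:=u/y^2,\qquad s:=\ell^T\sigma,\qquad \vartheta:=z/y,\qquad t:=c(x)/y^3.$$

**Lemma 4** *Consider a symmetric problem as above, and let $d=(d_u,d_y,d_z)$ be the direction at $x$. As $y\to0$, the quantities*

$$\frac{d_u}{y^2},\quad\frac{d_y}y,\quad\frac{d_z}y,\quad\frac{f(x)}{y^2},\quad\frac{\nabla f(x)^Td}{y^2},\quad\frac{c(x+\alpha d)-(1-\alpha)c(x)}{y^3}$$

*converge, uniformly on bounded sets, to polynomials in $(\sigma,\vartheta,\alpha)$. Their coefficients depend continuously on the derivatives of $f$ and $c$ at $0$ of order at most three. For (13) the limits are*

$$\Delta:=\varepsilon B(\sigma-e)-\vartheta p,\quad -a,\quad-\vartheta,\quad\frac a2,\quad-a^2,\quad\alpha^2\Big(-a\,p^T\Delta+\frac{qa^2(3-\alpha a)}{27}\Big). \tag{14}$$

*If $\sigma$ and $t$ are bounded, then $\vartheta=O(y^2)$. In that case the $u$, $y$ and $z$ components of $d^{\rm soc}$ are $O(y^4)$, $O(|y|^5)$ and $O(|y|^3)$, and $c(x+d+d^{\rm soc})=O(|y|^5)$.*

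**Proof.** Give weight two to the components of $u$, and weight one to $y$ and $z$. By symmetry, the Taylor expansions in terms of equal weight are

$$f=f_2+f_4+\cdots,\qquad c=c_0z+c_3+\cdots,$$

where $f_2$ is a quadratic form in $(y,z)$ and $c_0\ne0$. Hence

$$\begin{gathered}\nabla_uf=\nabla_uf_4+O(y^4),\qquad\nabla_{(y,z)}f=\nabla f_2+O(|y|^3),\\ \nabla_uc=\nabla_uc_3+O(|y|^3),\qquad\partial_yc=O(y^2),\qquad\partial_zc=c_0+O(y^2).\end{gathered}$$

The leading terms here, as well as $c_3$, involve only derivatives of order at most three. The solution of (2) is

$$d=-\nabla f-\lambda^+\nabla c,\qquad\lambda^+=(c-\nabla c^T\nabla f)/\|\nabla c\|^2.$$

Substitution gives the first five limits. The last numerator equals $c(x+\alpha d)-c(x)-\alpha\nabla c(x)^Td$. In it the term $c_0z$ cancels, $c_3$ gives the limit, and the remaining terms are $O(|y|^5)$. For (13) we have $\lambda^+=\vartheta y+O(|y|^3)$, and (14) follows.

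If $\sigma$ and $t$ are bounded, then $z$ and $c(x+d)$ are $O(|y|^3)$. The components of $\nabla c(x)$ are $O(|y|)$, $O(y^2)$ and $O(1)$, so (7) gives the stated size of $d^{\rm soc}$. Finally,

$$c(x+d+d^{\rm soc})=\big(\nabla c(x+d)-\nabla c(x)\big)^Td^{\rm soc}+O(y^6),$$

and the components of the difference of gradients are $O(|y|)$, $O(y^2)$ and $O(y^2)$. □

The remaining choices are made in the following order: a large constant $K$, a small $\varepsilon$, a small neighborhood of (13), and, for each problem in it, a small bound on $|y|$. The constants in terms $O(\varepsilon^i)$ are independent of all these choices, except that in the proof of Lemma 5 they may depend on $K$. The constants in terms $O(|y|^i)$ may depend on the problem.

Suppose that $\sigma$ and $t$ lie in a bounded set that is independent of $K$ and $\varepsilon$. By the last two choices, the quantities in Lemma 4 are within $\varepsilon^3$ of the values (14) for $\vartheta=0$. Thus $x^+=x+\alpha d$ satisfies

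$$y^+=\big(1-\alpha a+O(\varepsilon^3)\big)y,\qquad u^+=u+\big(\alpha\varepsilon B(\sigma-e)+O(\varepsilon^3)\big)y^2, \tag{15a}$$

$$c(x^+)=(1-\alpha)c(x)+\big(\alpha^2(L-s+q(1-\alpha))+O(\varepsilon)\big)y^3, \tag{15b}$$

$$f(x)=\big(\tfrac a2+O(\varepsilon^3)\big)y^2,\qquad\nabla f(x)^Td=-\big(a^2+O(\varepsilon^3)\big)y^2. \tag{15c}$$

The relations (15a) also hold for a corrected full step.

Every cycle below starts with $(\sigma,t)$ in a fixed bounded set. It has at most three steps, and $|y^+/y|\ge\frac15$ for $\alpha\in\{1,\frac12,\frac14\}$. Therefore (15) applies at all of its iterates and trial points.

We denote values at the end of a cycle by a prime. With $h=\nu\varepsilon$ we have

$$(1-a)(1-\tfrac a2)=1-\tfrac32h+\tfrac12h^2,\qquad(1-a)^2(1-\tfrac a4)=1-\tfrac34h^2+\tfrac14h^3.$$

Up to $O(\varepsilon^2)y^2$, the short cycle adds $\varepsilon B[(\sigma-e)+\frac12(\sigma-4e)]y^2$ to $u$, and the long cycle adds $\varepsilon B[(\sigma-e)+(\sigma-4e)+\frac14(\sigma-16e)]y^2$. Consequently,

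$$\begin{aligned}\text{short:}\quad&y'=\big(1-\tfrac32\nu\varepsilon+O(\varepsilon^2)\big)y,&\sigma'&=\sigma+\varepsilon F_{\rm sh}(\sigma)+O(\varepsilon^2),\\ \text{long:}\quad&y'=\big(1-\tfrac34\nu^2\varepsilon^2+O(\varepsilon^3)\big)y,&\sigma'&=\sigma+\varepsilon F_{\rm lg}(\sigma)+O(\varepsilon^2).\end{aligned} \tag{16}$$

The points reached after zero, one and two full steps of a cycle are said to have *level* $1$, $2$ and $4$. Table 1 lists the trial values that follow from (15). In it, $y$ and $s$ belong to the start of the cycle, and $vy^3$ is the value of $c$ at the point from which the step is tried.

| From level | $\alpha$ | Trial value of $y$, divided by $y$ | Trial value of $c$, divided by $y^3$ |
|---|---|---|---|
| 1 | $1$ | $-2$ | $L-s$ |
| 2 | $1$ | $4$ | $-2(4L-s)$ |
| 2 | $1/2$ | $1$ | $v/2-2L+s/2-q$ |
| 4 | $1$ | $-8$ | $64L-4s$ |
| 4 | $1/2$ | $-2$ | $v/2+16L-s+8q$ |
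| 4 | $1/4$ | $1$ | $3v/4+4L-s/4+3q$ |

*Table 1: Uncorrected trial points, up to errors $O(\varepsilon)$.*

In Case A no step is corrected. In Case B the last full step of each cycle, and no other, will be corrected, so that $v=O(\varepsilon)$ for the final step. With $\zeta:=s-S$, the table gives the following values of $t'$ up to $O(\varepsilon)$:

$$\begin{array}{lll}&\text{short cycle}&\text{long cycle}\\ \text{Case A:}&t_{\rm sh},&t_{\rm lg}+\frac54\zeta,\\[2pt] \text{Case B:}&t_{\rm sh}+\frac12\zeta,\qquad&t_{\rm lg}-\frac14\zeta.\end{array} \tag{17}$$

In Case A, $t_{\rm sh}:=-q-\frac32L$ and $t_{\rm lg}:=3q-2L+\frac54S$. Both have absolute value in $(q,\,3q+3L)$.

In Case B, $t_{\rm sh}:=P$ and $t_{\rm lg}:=-3P-2L+\frac54S$. By (12), $|t_{\rm lg}|>3P$.

### 4.3 Stabilization

We now show that $\sigma$ stays near $\sigma_*$ if the cycles are chosen roughly according to the sign of $\zeta$.

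Let $G$ be the matrix with rows $\ell^T(D+lI)^{-1}$ for $l=1,\dots,j-1$, and let $R:=\operatorname{diag}(1,\dots,j-1)$. From (11) at $\tau=-l$ we have $Gb=0$. Also, $GD=e\ell^T-RG$.

The rows of $G$ together with $\ell^T$ are linearly independent. Indeed, all $\ell^{(i)}$ are nonzero, and a nontrivial combination of $1,(\tau+1)^{-1},\dots,(\tau+j-1)^{-1}$ has at most $j-1$ zeros. Hence there is a matrix $E$ with $GE=I$ and $\ell^TE=0$, and

$$\sigma-\sigma_*=Ew+\zeta b,\qquad w:=G(\sigma-\sigma_*).$$

Put $M_{\rm sh}:=GF'_{\rm sh}E$ and $M_{\rm lg}:=GF'_{\rm lg}E$, where $F'_{\rm sh}$ and $F'_{\rm lg}$ are the constant Jacobians of (10). Then $M_{\rm sh}+\omega M_{\rm lg}=GDE=-R$. The matrix $\Lambda:=-M_{\rm lg}-R/(1+\omega)$ therefore satisfies

$$M_{\rm sh}-\omega\Lambda=M_{\rm lg}+\Lambda=-R/(1+\omega). \tag{18}$$

Define $\tilde w:=(I-\zeta\Lambda)w$ and

$$\Sigma:=\{\sigma:\ |\zeta|\le K\varepsilon,\ \ \|\tilde w\|\le\varepsilon^{2/3}\}.$$

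This is a neighborhood of $\sigma_*$ that shrinks to $\sigma_*$ as $\varepsilon\to0$. For $j=1$ the variable $w$ is absent.

We call a cycle *correct* if it is long whenever $\zeta\ge\frac34K\varepsilon$, and short whenever $\zeta\le-\frac34K\varepsilon$.

**Lemma 5** *Let $K\ge8(1+\omega)$, and let $\varepsilon$ be sufficiently small. A correct cycle that starts with $\sigma\in\Sigma$ ends with $\sigma'\in\Sigma$. If it is long, then $\zeta'\le\zeta-\varepsilon/2$.*

**Proof.** Let $(\chi,M)$ be $(\omega,M_{\rm sh})$ for a short cycle and $(-1,M_{\rm lg})$ for a long one. On $\Sigma$ we have $w=O(\varepsilon^{2/3})$. From (16), $\ell^Tb=1$ and $Gb=0$ we obtain

$$\zeta'=\zeta+\varepsilon\chi+O(\varepsilon^{5/3}),\qquad w'=w+\varepsilon Mw+O(\varepsilon^2).$$

So a short cycle increases $\zeta$, and a long cycle decreases it by at least $\varepsilon/2$. The change is at most $K\varepsilon/4$ in either case, and correctness gives $|\zeta'|\le K\varepsilon$.

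Using (18) and $w=\tilde w+O(\varepsilon^{5/3})$, we find for both cycles that

$$\tilde w'=\tilde w+\varepsilon(M-\chi\Lambda)w+O(\varepsilon^2)=\Big(I-\frac{\varepsilon R}{1+\omega}\Big)\tilde w+O(\varepsilon^2).$$

Hence $\|\tilde w'\|\le\varepsilon^{2/3}-\varepsilon^{5/3}/(1+\omega)+O(\varepsilon^2)\le\varepsilon^{2/3}$. □

### 4.4 The Decisions of the Filter

A point with $\sigma\in\Sigma$ is a *base point of short type* if $|t-t_{\rm sh}|\le\frac35K\varepsilon$, and a *base point of long type* if $|t-t_{\rm lg}|\le2K\varepsilon$. For large $K$, Lemma 5 and (17) show that a correct cycle leads from a base point to a base point whose type is that of the cycle. It remains to prove that the algorithm performs correct cycles.

**Lemma 6** *Let $K$ be sufficiently large, and make the remaining choices as in Section 4.2. Suppose that $x_1$ is a base point of short type with $|y_1|$ sufficiently small, and that $\mathcal F_1$ contains no pair with $\theta\le y_1^2$. Then the algorithm performs an infinite sequence of correct cycles and never calls the restoration phase. Moreover, $\|x_k\|\le5|y_1|$ for $k\ge1$, and $x_k\to0$ R-linearly.*

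**Proof.** We use induction over the cycles. Assume that correct cycles have led from $x_1$ to the current base point. Three observations apply to the past cycles and to the present one.

*(i) Restoration and the initial filter.* All points in question have $\theta=O(|y|^3)$. Hence the pairs of the trial points lie outside $\mathcal F_1$. By (15c), we have $d_k\ne0$ and $\alpha_k^{\min}=O(|y_k|)<\frac14$.

*(ii) The switching condition.* By (15c), the left side of the second inequality in (3) has the exact order $\alpha|y_k|^{2s_\varphi}$.

At base points and uncorrected iterates, $|t|$ is bounded away from zero, by Table 1 and Lemma 3. Since $2s_\varphi>3s_\theta$, condition (3) fails there. So (5) is the test, and the entry of the iterate is added to the filter.

At a corrected iterate, which occurs only in Case B, we have $\theta=O(|y_k|^5)$. Since $2s_\varphi<5s_\theta$, condition (3) holds for $\alpha\in\{1,\frac12,\frac14\}$. So (4) is the test, and no entry is added. The full step, corrected or not, raises $f$ and fails (4). For $\alpha=\frac12$ and $\alpha=\frac14$, the change in $f$ divided by $m_k(\alpha)$ is $\frac14+O(\varepsilon)$ and $\frac58+O(\varepsilon)$, so (4) holds.

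*(iii) Objective values.* Let $\bar x$ be a trial point and $x_i$ an iterate with $i\ge1$. By (15c) and $\theta(x_i)=O(|y_i|^3)$,

$$\begin{aligned}|\bar y|\le(1-\tfrac14\nu^2\varepsilon^2)|y_i|\quad&\Longrightarrow\quad f(\bar x)<f(x_i)-\gamma_\varphi\theta(x_i),\\ |\bar y|\ge\tfrac32|y_i|\quad&\Longrightarrow\quad f(\bar x)>f(x_i).\end{aligned}$$

By (16), each cycle multiplies $|y|$ by at most $1-\frac12\nu^2\varepsilon^2$. Together with (15a), this has three consequences:

- The first full step of a cycle can be blocked only by entries of base points.
- The second full step can be blocked only by entries of base points and of points of level 2.
- The end point of either cycle satisfies (5) and is blocked by no entry.

From here on, $y$ and $\zeta$ belong to the current base point, and $\theta$ is measured in units of $|y|^3$. Earlier cycles had larger units, so lower bounds on their values of $\theta$ remain valid. The symbol $\approx$ denotes equality up to $O(K\varepsilon)$.

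*Case A.* The first full step has $\theta\approx S-L<3L=(1-\gamma_\theta)q$, whereas all base points have $\theta>q$. It is accepted, and the new iterate has $\theta=S-L+\zeta+O(\varepsilon)$.

The second full step raises $f$. By the definition of $T$, it has

$$\theta=2(4L-s)+O(\varepsilon)=(1-\gamma_\theta)(S-L)-2\zeta+O(\varepsilon).$$

If $\zeta\le-\frac34K\varepsilon$ and $K$ is large, it fails (5). If $\zeta\ge\frac34K\varepsilon$, then

$$\theta\le(1-\gamma_\theta)(S-L)-\tfrac32K\varepsilon+O(\varepsilon).$$

All base points and all points of level 2, including the current iterate, have $\theta\ge S-L-K\varepsilon-O(\varepsilon)$. For large $K$ the step is therefore accepted.

For any value of $\zeta$, if the second full step is rejected, then the half step is accepted by (iii) and completes a short cycle.

If the second full step is accepted, we are at level 4 with $\theta\approx2(4L-S)<2L$. The next full step raises $f$ and has $\theta\approx64L-4S>48L$, so it fails (5). The half step has $\theta\approx12L+8q$. It exceeds the current base point in both $\theta$ and $f$, and is blocked by that point's entry. The quarter step is accepted by (iii) and completes a long cycle.

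*Case B.* The first full step has

$$\theta=L-s+O(\varepsilon)=(1-\gamma_\theta)P-\zeta+O(\varepsilon).$$

All base points have $\theta\ge P-\frac35K\varepsilon$. For large $K$, the step is thus accepted if $\zeta\ge\frac34K\varepsilon$.

Suppose next that $\zeta\le-\frac34K\varepsilon$. Let $x_i$ be the latest base point of short type, which may be the current one. Only long cycles have occurred since $x_i$, and by Lemma 5 there were at most $4K$ of them. From (16) we get $|y_i|\le(1+\varepsilon)|y|$, and hence

$$\theta(x_i)\le P+\tfrac35K\varepsilon+O(\varepsilon).$$

For large $K$, the trial point then has $\theta>(1-\gamma_\theta)\theta(x_i)$ and $f>f(x_i)$. It is rejected by (5) if $x_i$ is the current point, and by the filter otherwise.

For any value of $\zeta$, suppose the first full step is rejected. Its correction has $\theta=O(y^2)$ in the present units. The current point and all points that have produced entries since $x_1$ have $\theta$ bounded away from zero, so the corrected point is accepted. By (ii) and (iii), the next iteration takes the half step and completes a short cycle.

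Suppose instead that the first full step is accepted. The new iterate has $\theta\approx Y$. The second full step raises $f$ and has $\theta\approx2|4L-S|>Y$, so it is rejected. Its correction is accepted as before. At level 4, the full step and its correction are rejected by (ii). The half step has

$$\theta\approx|16L-S+8q|=|8P-3S|>P,$$

where we used $3S<7Y<7P$. The bounds on $|y_i|$ and $\theta(x_i)$ obtained above do not depend on the current value of $\zeta$, so this step is blocked by the entry of $x_i$. The quarter step is accepted by (ii) and (iii), and completes a long cycle.

In both cases the cycle is correct, which closes the induction. Within a cycle $|y|$ grows by a factor of at most $4+O(\varepsilon)$, and each cycle multiplies it by at most $1-\frac12\nu^2\varepsilon^2$. Since $u=O(y^2)$ and $z=O(|y|^3)$, the remaining claims follow. □

### 4.5 The Size of the Trapped Set

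The base points alone occupy too little volume to match Theorem 1. We obtain the full order by going back one iteration.

**Theorem 3** *Let $H_k=I$, and consider either Algorithm F with $j$ odd, or Algorithm FC with $j\ge1$, $s_\varphi<\frac52s_\theta$ and $\eta_\varphi<\frac14$. For every sufficiently small $\varepsilon>0$, the following holds for problem (13), and for every symmetric problem sufficiently $C^3$-close to it.*

*The KKT point $x_*$ has a nonsingular reduced Hessian with $j$ negative eigenvalues and one positive eigenvalue. There is $C>0$ such that, for all small $r$, the trapped set $\mathcal T_r$ contains an open set $\Omega_r$ with*

$$C^{-1}r^{n+j}\le\operatorname{vol}\Omega_r\le\operatorname{vol}\mathcal T_r\le Cr^{n+j}.$$

*From every $x_0\in\Omega_r$ the iterates converge to $x_*$ R-linearly.*

**Proof.** The first claim was shown in Section 4.1, and the upper bound is Theorem 1.

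Let $x_0=(\sigma y^2,y,\vartheta y)$ and $x_1=x_0+d_0$. For (13), Lemma 4 shows that as $y\to0$ the pair $(\sigma_1,t_1)$ of $x_1$ tends to

$$\Psi(\sigma,\vartheta):=\left(\frac{\sigma+\Delta}{(1-a)^2},\ \frac{-a\,p^T\Delta+qa^2(3-a)/27}{(1-a)^3}\right).$$

This is an affine map of $\mathbb R^{j+1}$ into itself, and it is invertible. To see this, let $(\dot\sigma,\dot\vartheta)$ lie in the kernel of its linear part, and put $\dot\Delta=\varepsilon B\dot\sigma-\dot\vartheta p$. From $\dot\sigma=-\dot\Delta$ we get $\dot\Delta=-\dot\vartheta(I+\varepsilon B)^{-1}p$. Since $p^T\dot\Delta=0$ and $p\ne0$, it follows that $\dot\vartheta=0$ and $\dot\sigma=0$.

The pairs $(\sigma,t)$ of base points of short type form a set with nonempty interior. We can therefore choose a closed ball $Q$, on which $\vartheta\ne0$, that $\Psi$ maps into this interior. By Lemma 4, after shrinking the neighborhood of problems, $x_1$ is a base point of short type whenever $(\sigma,\vartheta)\in Q$ and $y>0$ is small.

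For these points, $\theta(x_0)$ has the exact order $y$, while $m_0(1)=O(y^2)$ and $\theta(x_1)=O(y^3)$. So (3) fails and $x_1$ is accepted. The filter $\mathcal F_1$ contains no pair with $\theta\le y_1^2$, and Lemma 6 applies.

Hence, for a small constant $\beta>0$, the open set

$$\Omega_r:=\{(\sigma y^2,y,\vartheta y):\ (\sigma,\vartheta)\in\operatorname{int}Q,\ \ 0<y<\beta r\}$$

lies in $\mathcal T_r$. Its volume is $\operatorname{vol}(Q)\int_0^{\beta r}y^{2j+1}\,dy$, and $2j+2=n+j$. □

**Remark 1** *Under Assumptions S, Theorem 2 shows that a trapped set of positive volume for small $r$ requires $n-m\ge j+1$. The examples thus have the fewest possible degrees of freedom.*

**Remark 2** *For $j=1$ in Case A, the conclusion of Lemma 3(a) holds with $\nu=1$ and $\omega=(18T-12)/(36-9T)$. The problem is then*

$$\min\ \frac{3-\varepsilon}2y^2-\frac\varepsilon2u^2+\varepsilon uy^2\quad\text{s.t.}\quad z+\frac4{9(4-T)}\Big(\frac{uy}{3\varepsilon}+\frac{y^3}{9(1-\gamma_\theta)}\Big)=0.$$

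**Remark 3** *The requirement $s_\varphi>2s_\theta$ was introduced in [13] to obtain fast local convergence. It also permits the uphill steps in our cycles. If $2s_\varphi<3s_\theta$ were chosen instead, (3) would hold at all base points near $x_*$, and (4) would reject the first step of both cycles.*

## 5 Alternative Algorithms

### 5.1 Line Search on the Exact Penalty Function

To confirm that the filter is responsible for Theorem 3, we keep the directions (2) with $H_k=I$ and change only the acceptance test. Let $\phi_\rho:=f+\rho\theta$, and take the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with

$$\phi_\rho(x_k+\alpha d_k)\le\phi_\rho(x_k)+\eta\alpha\big(\nabla f(x_k)^Td_k-\rho\theta(x_k)\big). \tag{19}$$

**Theorem 4** *Consider problem (13) with $\varepsilon$ sufficiently small, and let $\rho>0$ and $\eta\in(0,\frac12)$. For all small $r$ and every $x_0\in\Omega_r$, the method (19) reaches an iterate with $\phi_\rho(x_k)<\phi_\rho(x_*)$. Hence $x_*$ is not a limit point of any continuation along which $\phi_\rho$ does not increase.*

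**Proof.** Near the origin we have $|\lambda_k^+|\le\rho$, since $\lambda_*=0$. Therefore

$$\nabla f(x_k)^Td_k-\rho\theta(x_k)=-\|d_k\|^2+\lambda_k^+c(x_k)-\rho\theta(x_k)\le-\|d_k\|^2.$$

By Taylor expansion, the accepted step sizes are bounded away from zero there. The matrix in (8) is $J=\operatorname{diag}(\varepsilon B,-a,-1)$, which is nonsingular. Hence, in a fixed ball around the origin,

$$\phi_\rho(x_k)-\phi_\rho(x_{k+1})\ge c_1\|x_k\|^2,\qquad\|x_{k+1}\|\le c_2\|x_k\|,$$

with constants $c_1,c_2>0$.

Suppose that $\phi_\rho(x_k)\ge0=\phi_\rho(x_*)$ for all $k$. For small $r$, induction shows that the iterates stay in this ball and satisfy $c_1\|x_l\|^2\le\phi_\rho(x_k)$ for $l\ge k$. Summing the decreases shows that $x_k\to0$. Lemma 2, applied to the tail starting at $x_k$ with $Vx=u$, now gives

$$\|u_k\|\le C_1\phi_\rho(x_k)\quad\text{for all }k, \tag{20}$$

where $C_1$ is independent of $r$.

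Fix $N$ with $4^{1-N}C_1<\sigma_*^{(1)}$, and let $r$ be small depending on $N$. The first step is full, because $\rho\theta(x_0)$ has the exact order $y_0$ and all other terms in (19) are $O(y_0^2)$. So $x_1$ is the base point from the proof of Theorem 3.

During the next $N$ iterations, Lemma 4 shows inductively that $\sigma$ and $t$ remain bounded. After division by $y_k^2$, the test (19) thus tends to the Armijo test for $\frac a2y^2$ as $r\to0$. It rejects $\alpha=1$ and is satisfied by $\alpha=\frac14$. Hence $\alpha\in\{\frac12,\frac14\}$ and $\frac15\le|y_{k+1}/y_k|\le\frac12$.

By (14), we also have $u_{k+1}^{(1)}\ge u_k^{(1)}-\varepsilon y_k^2$ in these iterations, as long as $u_k^{(1)}\ge0$. Therefore

$$u_{N+1}^{(1)}\ge(\sigma_1^{(1)}-2\varepsilon)y_1^2\ge\tfrac12\sigma_*^{(1)}y_1^2,\qquad\phi_\rho(x_{N+1})\le2y_{N+1}^2\le2\cdot4^{-N}y_1^2.$$

This contradicts (20). □

### 5.2 Barrier Methods

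Algorithm I in [13] treats bounds $x\ge0$ by replacing $f$ with $\varphi_\mu(x)=f(x)-\mu\sum_i\ln x^{(i)}$ for a fixed $\mu>0$. Given $\mu$, choose a problem whose functions near $x=e$ are

$$f(x)=f_\varepsilon(x-e)+\mu\sum_i\ln x^{(i)},\qquad c(x)=c_\varepsilon(x-e).$$

Then $\varphi_\mu(x)=f_\varepsilon(x-e)$, and the fraction-to-the-boundary rule is inactive near $e$. With $H_k=I$, the runs of Theorem 3 translated by $e$ are runs of the barrier method. Along them the data are smooth and bounded, and the scaled Jacobians and Hessians are uniformly regular, so Assumptions G of [13] hold.

Under those assumptions, the first order point in [13, Theorem 2] therefore cannot be replaced by a second order point, even for almost every starting point.

## 6 Conclusions

The acceptance test of a line search filter method can make a nondegenerate saddle point attract an open set, in situations where an exact penalty line search escapes. With identity Hessian approximations and step halving, this was shown for every index when second order corrections are used with $s_\varphi<\frac52s_\theta$ and $\eta_\varphi<\frac14$. Without corrections it was shown for every odd index. In these cases the trapped fraction of a ball of radius $r$ has the order $r^j$, which is the largest possible under Assumptions S.

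Several questions remain open. We have no example of even index without corrections. The examples are stable among symmetric problems, but we make no claim about general perturbations, which introduce constraint violations of order $y^2$. Finally, the construction needs a Hessian approximation that underestimates the positive curvature. It therefore does not cover regularized exact Hessians, or the additional heuristics of the implementation in [16].
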